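# Noise-Aware Semidefinite Relaxations of Sensor Network Localization Are Local

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite programming (SDP) relaxation of sensor network localization couples all sensors, and weaker relaxations such as edge-based SDP (ESDP) are used to distribute the computation. We show that each sensor can nearly match the error guarantee of the centralized SDP using only nearby measurements. We work in the noise-aware setting of Pong and Tseng, in which the tolerances exceed the actual noise by a margin $\mu>0$.

On every network, the uncertainty region that a sensor computes from its $k$-hop neighborhood is within a factor $1+\eta$ of the centralized one, where $k$ depends only on $\mu$, $\eta$, and the number of hops to the nearest anchor. If the centralized relaxation amplifies noise by at most $K$, then $k=O(K\log(2K/(\mu\eta)))$ suffices. This order is optimal for fixed $\eta$, small $\mu$, and $K\le\mu^{-1/3}$. Under the same amplification bound, a second local solve gives the uncertainty region of the original nonconvex problem within a factor $(1+\eta)(1+O(K^2\mu))$. We also replace the size-dependent constant in Pong and Tseng's trace bound by a local one. For planar Poisson networks with sufficiently large constant mean degree, any fixed fraction of anchors, and bounded additive or multiplicative noise, this constant is bounded in probability uniformly in the network size and the noise level.

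**Key words.** Sensor network localization, semidefinite programming relaxation, distributed computation, decay of influence, error bound, analytic center.

## 1 Introduction

Let $p_1,\dots,p_n$ be points in $\mathbb R^d$. The first $m$ ("sensors") are unknown, and the others ("anchors") are known. For each edge $(i,j)$ of an undirected graph $\mathcal G=(\{1,\dots,n\},\mathcal A)$, with no edges between anchors, we observe

$$d_{ij}^2=\|p_i-p_j\|^2+\delta_{ij},$$

where $\delta_{ij}$ is noise. Sensor network localization asks for the positions of the sensors. It is NP-hard even without noise [17], and convex relaxations are widely used.

Biswas and Ye [2] introduced an SDP relaxation, whose exactness was characterized by So and Ye [20]. Its variable is $Z=(X,Y)$, where $X=(x_1\ \cdots\ x_m)$ and the symmetric matrix $Y$ stands for $X^TX$. Squared distances are replaced by

$$\ell_{ij}(Z):=\begin{cases}y_{ii}-2y_{ij}+y_{jj}&\text{if }i,j\le m,\\ y_{ii}-2x_i^Tp_j+\|p_j\|^2&\text{if }i\le m<j.\end{cases}$$

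Wang, Zheng, Ye, and Boyd [21] obtained the cheaper ESDP relaxation by imposing semidefiniteness one edge at a time. Pong and Tseng [15] made it noise-aware by admitting tolerances $\rho_{ij}>|\delta_{ij}|$.

We treat these relaxations together. Let $\mathcal A^s$ be the set of edges between sensors. Let $\mathcal B$ be a family of sets of sensors ("blocks") that includes all singletons and is such that each edge of $\mathcal A^s$ lies in a block. The entry $y_{ij}$ is a variable only when $i$ and $j$ share a block. Let $\mathcal S$ be the convex set of all $Z$ satisfying

$$(Y-X^TX)_B\succeq0\quad\forall B\in\mathcal B,\qquad |\ell_{ij}(Z)-d_{ij}^2|\le\rho_{ij}\quad\forall(i,j)\in\mathcal A.\tag{1}$$

The singletons and the edges give the robust ESDP of [15]. The singletons and $\{1,\dots,m\}$ give the noise-aware SDP. As in [15], we assume that the *margins*

$$\mu_{ij}:=\rho_{ij}-|\delta_{ij}|$$

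are positive, and we write $\mu$ for the smallest. We choose the unit of length so that $d_{ij}^2+\rho_{ij}\le1$ on every edge. Thus $\mu\le1$.

The relaxation locates sensor $i$ within its *uncertainty region*

$$F_i:=\{x_i\mid Z\in\mathcal S\};$$

see [4, 9] for this set-membership viewpoint. The *exact region* $G_i$ is defined in the same way, with the nonconvex constraint $Y=X^TX$ added. No method can guarantee a smaller region from the measurements and tolerances alone.

The *$k$-hop subnetwork* of $i$ consists of the sensors within $k$ hops of $i$ along $\mathcal A^s$, the edges among them, and their edges to anchors. Its blocks are the intersections of the original blocks with its sensor set. Sensor $i$ can collect these data in $k$ rounds of communication between neighbors. Let $F_i^k$ be its uncertainty region in this subnetwork. Then

$$p_i\in G_i\subseteq F_i\subseteq F_i^k .$$

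The local region is therefore always valid. We ask how much larger than $F_i$ it can be.

This question underlies the decomposition methods of [3, 5], which solve small SDPs and perform well in simulation when anchors are well spread. Distributed solvers for sparse relaxations are given in [1, 15, 19], and error bounds for a centralized SDP on random networks are given in [14]. To our knowledge, no earlier result compares $F_i^k$ with $F_i$ on general networks.

The closest results concern other optimization problems. Decay of sensitivity is proved in [16] under strong convexity, and in [18] under uniform second-order and linear independence conditions. Both concern isolated solutions, whereas (1) is a feasibility problem that can be highly degenerate. Local approximation of max-min linear programs on graphs of bounded growth is studied in [11].

Our main result, Theorem 1, concerns the effect of revealing the exact positions of some sensors. The effect on the other sensors decays exponentially in a metric in which the length of an edge is the reciprocal of its noise amplification factor. No assumption on rigidity, general position, degree, or growth is needed. We draw three consequences.

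First, $F_i^k$ approaches $F_i$ at a rate independent of the network size (Theorem 2, Corollary 1, and Proposition 1). Second, when the amplification is uniformly bounded and the noise is small, local convex computations nearly recover $G_i$ itself (Theorem 3). Examples in Section 6 show the limits of these two results. Third, we localize the bound

$$\|x_i-p_i\|^2\le(2|\mathcal A^s|+m)\,\mathrm{tr}_i(Z),\qquad \mathrm{tr}_i(Z):=y_{ii}-\|x_i\|^2,\tag{2}$$

proved in [15, Theorem 4(b)] for the analytic center of the robust ESDP (Theorem 4). Section 8 applies these results to Poisson networks of large constant mean degree.

The proofs adapt two classical devices. Our cutoff identity is related to the IMS localization formula [7], and our exponential weights follow the Combes–Thomas method [6]; see also [8]. Convexity of $\mathcal S$ takes over the role that linearity plays there.

Throughout, $\circ$ denotes the entrywise product and $M_B$ a principal submatrix. For a region $F$ of sensor $i$ and $t\ge1$, we write

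$$F[t]:=p_i+t(F-p_i).$$

Since $F_i$ is convex and contains $p_i$, the set $F_i[t]$ increases with $t$.

## 2 Cutting off a feasible solution

We use affine coordinates centered at the true solution:

$$u_i:=x_i-p_i,\qquad W_{ij}:=y_{ij}-x_i^Tp_j-p_i^Tx_j+p_i^Tp_j .$$

We set $u_j=0$ and $W_{ij}=W_{jj}=0$ when $j$ is an anchor. With $U=(u_1\ \cdots\ u_m)$, we have

$$T:=Y-X^TX=W-U^TU,\qquad W_{ii}=\|u_i\|^2+\mathrm{tr}_i(Z).$$

We identify $Z$ with $(U,W)$. The true solution is then the origin, so $Z\in\mathcal S$ implies $tZ\in\mathcal S$ for $0\le t\le1$.

For an edge $(i,j)$, define the linear functions

$$A_{ij}:=2(p_i-p_j)^Tu_i+W_{ii},\qquad D_{ij}:=A_{ij}+A_{ji}-2W_{ij},\qquad J_{ij}:=\tfrac12(A_{ij}-A_{ji}).$$

Here $A_{ij}$ is the change in squared length when only the end $i$ is displaced, and $D_{ij}=\ell_{ij}(Z)-\|p_i-p_j\|^2$. The edge constraint in (1) reads

$$D_{ij}\in I_{ij}:=[\delta_{ij}-\rho_{ij},\ \delta_{ij}+\rho_{ij}],\qquad\text{where } I_{ij}\supseteq[-\mu_{ij},\mu_{ij}].\tag{3}$$

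**Lemma 1.** *For any $Z\in\mathcal S$ and $(i,j)\in\mathcal A$,*

$$\big|\sqrt{W_{ii}}-\sqrt{W_{jj}}\big|\le2,\qquad |J_{ij}|\le\sqrt{W_{ii}}+\sqrt{W_{jj}},\qquad |W_{ij}|\le\sqrt{W_{ii}W_{jj}},\qquad |D_{ij}|\le1 .$$

*Proof.* By the block constraints, there are $v_i,v_j\in\mathbb R^{d+2}$ whose first $d$ coordinates are $u_i,u_j$ and whose inner products are $W_{ii},W_{ij},W_{jj}$. Let $b=p_i-p_j$, padded with zeros, and let $b'=b+v_i-v_j$. Then $\|b\|\le1$ and $\|b'\|^2=\ell_{ij}(Z)\le1$. The claims follow from

$$v_i-v_j=b'-b,\qquad J_{ij}=\tfrac12(v_i+v_j)^T(b+b'),\qquad D_{ij}=\|b'\|^2-\|b\|^2,$$

and the Cauchy–Schwarz inequality. ∎

The next operation shrinks $Z$ toward the true solution by a different factor at each sensor. Given $\varphi\in[0,1]^m$, let $\zeta_j:=\sqrt{\varphi_j(1-\varphi_j)}$ and $\Phi:=\varphi\varphi^T+\zeta\zeta^T$. Define $Z^\varphi$ by

$$u_j^\varphi:=\varphi_ju_j,\qquad W^\varphi:=\Phi\circ W .$$

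Since $\Phi_{jj}=\varphi_j$, we have $W^\varphi_{jj}=\varphi_jW_{jj}$ and $A_{ij}^\varphi=\varphi_iA_{ij}$. Write $\varphi_j=\sin^2\theta_j$ with $\theta_j\in[0,\pi/2]$. For $(i,j)\in\mathcal A^s$, put

$$\bar\varphi_{ij}:=\tfrac12(\varphi_i+\varphi_j),\qquad\Delta_{ij}:=\varphi_i-\varphi_j,\qquad s_{ij}:=\sin(\theta_i-\theta_j).$$

We omit the subscript $ij$ when the edge is fixed.

**Lemma 2.** *Let $Z\in\mathcal S$ and $\varphi\in[0,1]^m$.*

**(a)** *$Z^\varphi$ satisfies all block constraints and all constraints on edges to anchors.*

**(b)** *On each edge $(i,j)\in\mathcal A^s$,*

$$D^\varphi=\bar\varphi D+\Delta J+s^2W_{ij},\qquad J^\varphi=\bar\varphi J+\tfrac14\Delta(D+2W_{ij}),\qquad W^\varphi_{ij}=(\bar\varphi-\tfrac12s^2)W_{ij}.\tag{4}$$

*Proof.* (a) By direct calculation,

$$T^\varphi=\Phi\circ T+(\zeta\zeta^T)\circ(U^TU).\tag{5}$$

Both terms are positive semidefinite on every block, by the Schur product theorem. If $j$ is an anchor, then $D^\varphi_{ij}=\varphi_iD_{ij}$, which lies in $I_{ij}$ because $0\in I_{ij}$.

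(b) The vector $\xi_j=(\varphi_j,\zeta_j)=\frac12(1-\cos2\theta_j,\ \sin2\theta_j)$ satisfies $\|\xi_j\|^2=\varphi_j$ and $\|\xi_i-\xi_j\|^2=s^2$. Hence $\Phi_{ij}=\xi_i^T\xi_j=\bar\varphi-s^2/2$, which gives the third identity. The other two follow by substituting $A^\varphi_{ij}=(\bar\varphi+\Delta/2)A_{ij}$ and $A^\varphi_{ji}=(\bar\varphi-\Delta/2)A_{ji}$. ∎

Thus the three numbers $D,J,W_{ij}$ transform among themselves. Given numbers $\kappa_{ij}\ge1$ for $(i,j)\in\mathcal A^s$, we measure them by the seminorms

$$\|Z\|_{ij}:=\frac1{\mu_{ij}}\max\left\{\frac{|J_{ij}|}{\kappa_{ij}},\ \frac{|D_{ij}|}{\kappa_{ij}^2},\ \frac{|W_{ij}|}{\kappa_{ij}^2}\right\}.$$

We call $\kappa=(\kappa_{ij})$ an *amplification bound* for a set $\mathcal T\subseteq\mathcal S$ if $\|Z\|_{ij}\le1$ for all $Z\in\mathcal T$ and $(i,j)\in\mathcal A^s$. We denote by $\mathrm{dist}_\kappa$ the shortest-path distance along $\mathcal A^s$ when the edge $(i,j)$ has length $1/\kappa_{ij}$. It is infinite if there is no path.

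To explain the name, let $K\ge1$ and suppose that

$$\|u_l\|+W_{ll}\le K\mu_{ij}\qquad\text{for } l\in\{i,j\}\text{ and all }Z\in\mathcal T.\tag{6}$$

Then $|J_{ij}|\le2K\mu_{ij}$, $|D_{ij}|\le4K\mu_{ij}$, and $|W_{ij}|\le K\mu_{ij}$. So we may take $\kappa_{ij}=2K$.

We say that $\varphi$ is *slow* on $(i,j)\in\mathcal A^s$ if either $\varphi_i=\varphi_j$, or both lie in $(0,1)$ and

$$\left|\ln\frac{\varphi_i}{1-\varphi_i}-\ln\frac{\varphi_j}{1-\varphi_j}\right|\le\frac1{3\kappa_{ij}} .$$

**Lemma 3.** *Let $Z\in\mathcal S$, and let $\varphi$ be slow on $(i,j)$.*

**(a)** $\|Z^\varphi\|_{ij}\ge\frac{23}{36}\,\bar\varphi\,\|Z\|_{ij}$.

**(b)** *If $\bar\varphi\,\|Z\|_{ij}\le2$, then $D^\varphi_{ij}\in I_{ij}$.*

*Proof.* We first show that

$$|\Delta|\le\frac{\bar\varphi(1-\bar\varphi)}{3\kappa_{ij}},\qquad s^2\le\frac{\bar\varphi(1-\bar\varphi)}{36\kappa_{ij}^2}.\tag{7}$$

This is clear if $\varphi_i=\varphi_j$. Otherwise let $s_+=\sin(\theta_i+\theta_j)$, so that $\Delta=ss_+$. The Cauchy–Schwarz inequality gives

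$$s_+^2\le(\varphi_i+\varphi_j)(2-\varphi_i-\varphi_j)=4\bar\varphi(1-\bar\varphi).$$

Since $\tan^2\theta_j=\varphi_j/(1-\varphi_j)$, slowness gives

$$\frac{|s|}{s_+}=\frac{|\tan\theta_i-\tan\theta_j|}{\tan\theta_i+\tan\theta_j}=\tanh\left(\frac12\left|\ln\frac{\tan\theta_i}{\tan\theta_j}\right|\right)\le\frac1{12\kappa_{ij}}.$$

These two estimates prove (7).

Put $M=\bar\varphi\|Z\|_{ij}$. By (4) and (7),

$$|D^\varphi-\bar\varphi D|\le\tfrac{13}{36}(1-\bar\varphi)M\mu_{ij},\qquad |J^\varphi-\bar\varphi J|\le\tfrac14M\kappa_{ij}\mu_{ij},\qquad|W^\varphi_{ij}-\bar\varphi W_{ij}|\le\tfrac1{72}M\mu_{ij}.$$

As $\kappa_{ij}\ge1$, we get $\|Z^\varphi-\bar\varphi Z\|_{ij}\le\frac{13}{36}M$, which proves (a). If $M\le2$, the first estimate gives $D^\varphi=\bar\varphi D+(1-\bar\varphi)r$ with $|r|\le\mu_{ij}$. By (3), this is a convex combination of two points of $I_{ij}$, which proves (b). ∎

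## 3 Exponential decay of influence

For a set $\Gamma$ of sensors, let

$$\mathcal S_\Gamma:=\{Z\in\mathcal S\mid W_{jj}=0\ \ \forall j\in\Gamma\}.$$

This is the feasible set after the sensors of $\Gamma$ have been turned into anchors. We now show that, far from $\Gamma$, every solution in $\mathcal S$ is almost a solution in $\mathcal S_\Gamma$. The amplification bound is required only for the *smaller* set $\mathcal S_\Gamma$. This will let us deduce the accuracy of a subnetwork from that of the whole network.

**Theorem 1.** *Let $\kappa$ be an amplification bound for $\mathcal S_\Gamma$. Let $H\ge1$, and let $\mu_*>0$ be a lower bound for the margins on $\mathcal A^s$. Define*

$$\varphi_j:=0\quad(j\in\Gamma),\qquad\varphi_j:=\left(1+\frac{5H^2}{\mu_*}\,e^{-\mathrm{dist}_\kappa(j,\Gamma)/3}\right)^{-1}\quad(j\notin\Gamma).$$

*Then $Z^\varphi\in\mathcal S_\Gamma$ for every $Z\in\mathcal S$ with $\max_jW_{jj}\le H^2$.*

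*Proof.* Call an edge of $\mathcal A^s$ *inner* if neither end is in $\Gamma$. By the triangle inequality, $\varphi$ is slow on every inner edge. Let

$$M(Z):=\max_{(i,j)\text{ inner}}\ \bar\varphi_{ij}\|Z\|_{ij},$$

with $M(Z)=0$ if there is no inner edge.

We first prove the conclusion when $M(Z)\le2$. We have $W^\varphi_{jj}=0$ on $\Gamma$, so by Lemma 2(a) it remains to check the edges of $\mathcal A^s$. Inner edges are covered by Lemma 3(b). An edge with both ends in $\Gamma$ has $D^\varphi=0$. If $i\notin\Gamma$ and $j\in\Gamma$, then $\mathrm{dist}_\kappa(i,\Gamma)\le1$, so

$$|D^\varphi_{ij}|=\varphi_i|A_{ij}|\le\frac{e^{1/3}\mu_*}{5H^2}\,(2H+H^2)\le\mu_* .$$

By (3), this edge is feasible too. Thus $Z^\varphi\in\mathcal S_\Gamma$.

It remains to rule out $M(Z)>2$. In that case let $Z'=(2/M(Z))Z$. Then $Z'\in\mathcal S$, its diagonal entries $W'_{jj}$ are at most $H^2$, and $M(Z')=2$. By the first part, $(Z')^\varphi\in\mathcal S_\Gamma$. Hence $\|(Z')^\varphi\|_{ij}\le1$ on every edge of $\mathcal A^s$. On an edge attaining $M(Z')$, however, Lemma 3(a) gives $\|(Z')^\varphi\|_{ij}\ge23/18$. This is a contradiction. ∎

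## 4 Local versus centralized uncertainty regions

From now on we make the usual assumption on the whole network. We do not make it on subnetworks.

**Assumption 1.** *Every sensor is joined to an anchor by a path in $\mathcal G$.*

By Lemma 1, a sensor $j$ that is $h$ hops from an anchor has $W_{jj}\le4h^2$. Hence $\mathcal S$ is compact and has an amplification bound.

Fix a sensor $i$ and an integer $k\ge1$. Let $\mathcal S^k$ be the feasible set of its $k$-hop subnetwork, and let $\Gamma_k$ be the set of sensors exactly $k$ hops from $i$ along $\mathcal A^s$. An edge leading from the subnetwork to an outside sensor must start in $\Gamma_k$. Extending $(U,W)$ by zeros therefore preserves all constraints and gives an inclusion

$$\mathcal S^k_{\Gamma_k}\subseteq\mathcal S.\tag{8}$$

**Theorem 2.** *Let $\kappa$ be an amplification bound for $\mathcal S$. Let $\mu_*>0$ be a lower bound for the margins on edges between sensors of the $k$-hop subnetwork. If*

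$$\eta_k:=\frac{180k^2}{\mu_*}\,e^{-\mathrm{dist}_\kappa(i,\Gamma_k)/3}\le1,$$

*then $F_i\subseteq F_i^k\subseteq F_i[1+\eta_k]$.*

*Proof.* By (8), $\kappa$ is an amplification bound for $\mathcal S^k_{\Gamma_k}$. Apply Theorem 1 to the subnetwork, with $\Gamma=\Gamma_k$ and $H=6k$. Distances in the subnetwork are no smaller than in the whole network, so $\varphi_i\ge1/(1+\eta_k)\ge1/2$.

We claim that the subnetwork has an edge to an anchor. If not, then $\Gamma_k\ne\emptyset$ by Assumption 1. Moreover, translating its true configuration by a vector of length $H$ gives a point of $\mathcal S^k$. Theorem 1 then yields a point of $\mathcal S^k_{\Gamma_k}$ with $W_{ii}\ge18k^2$. But Lemma 1, applied along a path from $\Gamma_k$ to $i$, gives $W_{ii}\le4k^2$. This proves the claim.

Every sensor of the subnetwork is therefore within $2k+1$ hops of an anchor inside it. By Lemma 1, every $Z\in\mathcal S^k$ has $\max_jW_{jj}\le(4k+2)^2\le H^2$. Theorem 1 and (8) give $Z^\varphi\in\mathcal S$, so $p_i+\varphi_iu_i\in F_i$. ∎

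The proof gives the same conclusion if the centralized relaxation is also told the exact positions of all sensors $k$ or more hops away.

We say that the relaxation is *$K$-stable*, where $K\ge1$, if

$$\|u_j\|+W_{jj}\le K\mu\qquad\forall j\le m,\ \forall Z\in\mathcal S.$$

Thus position errors and individual traces of centralized solutions are at most $K$ times the margin.

**Corollary 1.** *Suppose that one of the following holds.*

**(a)** *The relaxation is $K$-stable, and $\bar\kappa=2K$.*

**(b)** *Every sensor is within $h$ hops of an anchor, and $\bar\kappa=4h/\mu$.*

*Then, for every $0<\eta\le1$ and every sensor $i$, we have $F_i^k\subseteq F_i[1+\eta]$ whenever*

$$k\ge6\bar\kappa\ln\frac{3600\,\bar\kappa^2}{\mu\eta}.\tag{9}$$

*Proof.* The constant $\bar\kappa$ is an amplification bound for $\mathcal S$. In case (a) this follows from (6). In case (b), Lemma 1 gives $|J_{ij}|\le4h$, $|W_{ij}|\le4h^2$, and $|D_{ij}|\le1$. Hence $\mathrm{dist}_\kappa(i,\Gamma_k)\ge k/\bar\kappa$. Since $k^2e^{-k/(6\bar\kappa)}\le20\bar\kappa^2$, Theorem 2 applies with

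$$\eta_k\le3600\,\bar\kappa^2\mu^{-1}e^{-k/(6\bar\kappa)}\le\eta.\qquad∎$$

Suppose, in addition, that the size of a $k$-hop subnetwork is bounded by a polynomial in $k$. In case (a), each local problem then has size polynomial in $K$ and $\log(1/(\mu\eta))$. All $m$ regions of the full SDP are thus approximated by $m$ independent problems whose size does not depend on $m$.

When anchors are scarce, the bound in Theorem 2 need not tend to zero. A different cutoff gives a slower rate that holds on every network.

**Proposition 1.** *Let sensor $i$ be $h$ hops from its nearest anchor, and let $k\ge h$. Then*

$$F_i^k\subseteq F_i\left[1+\frac1{\sinh^2\left(\frac{\mu}{25}\ln(1+k/h)\right)}\right].$$

*Proof.* Fix $Z\in\mathcal S^k$. For a sensor $j$ of the subnetwork, let $t_j$ be $h$ plus its number of hops from $i$. Lemma 1 gives $W_{jj}\le4t_j^2$. Put

$$\gamma=\mu/25,\qquad a_j=\gamma\ln\frac{h+k}{t_j},\qquad\varphi_j=\tanh^2a_j.$$

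Then $\varphi=0$ on $\Gamma_k$.

Consider an edge $(j,l)$ between sensors. If $t_j=t_l$, then $D^\varphi=\bar\varphi D\in I_{jl}$. Otherwise we may assume $t_j=t$ and $t_l=t+1$. Then

$$0\le a_j-a_l\le\gamma/t,\qquad|J|\le6t,\qquad|W_{jl}|\le8t^2.$$

As functions of $a\ge0$, we have $0\le d\varphi/da\le2\,\mathrm{sech}^2a$ and $d\theta/da=\mathrm{sech}\,a$. Also $\mathrm{sech}^2a_l=1-\varphi_l\le2(1-\bar\varphi)$. Therefore

$$|\Delta|\le4\gamma(1-\bar\varphi)/t,\qquad s^2\le2\gamma^2(1-\bar\varphi)/t^2.$$

By (4), $|D^\varphi-\bar\varphi D|\le(24\gamma+16\gamma^2)(1-\bar\varphi)\le\mu(1-\bar\varphi)$, so $D^\varphi\in I_{jl}$. Lemma 2(a) and (8) now give $Z^\varphi\in\mathcal S$. Finally, $1/\varphi_i=1+1/\sinh^2a_i$. ∎

## 5 Local approximation of the exact regions

Even in a stable network, $F_i$ may exceed $G_i$ by a constant factor, because the traces can be of the same order as the noise. One round of bound tightening, a standard device in global optimization, removes this loss to first order. Consider the following method.

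1. Each sensor $j$ computes the smallest axis-parallel box containing $F_j^k$, by solving $2d$ local SDPs. Let $\tilde x_j$ be its center and $R_j$ half its diagonal.

2. Each sensor $i$ adds to its $k$-hop relaxation the linear constraints
$$y_{jj}-2\tilde x_j^Tx_j+\|\tilde x_j\|^2\le R_j^2\tag{10}$$
for all sensors $j$ of its subnetwork. Let $\tilde F_i$ be the resulting region.

The method uses $2k$ rounds of communication.

**Theorem 3.** *Suppose that the relaxation is $K$-stable, $0<\eta\le1$, and $k$ satisfies (9) with $\bar\kappa=2K$. Then, for every sensor $i$,*

$$G_i\subseteq\tilde F_i\subseteq G_i\big[(1+\eta)(1+64dK^2\mu)\big].$$

*Proof.* A configuration in $\mathbb R^d$ that meets all edge constraints has $x_j\in F_j^k$ for every $j$. It therefore satisfies (10), which proves the first inclusion.

For the second, Corollary 1 shows that $F_j^k$ lies within distance $2K\mu$ of $p_j$. Hence $R_j\le2\sqrt d\,K\mu$. Let $Z\in\mathcal S^k$ satisfy (10), that is, $\|x_j-\tilde x_j\|^2+\mathrm{tr}_j(Z)\le R_j^2$. Since $\|p_j-\tilde x_j\|\le R_j$, the triangle inequality gives

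$$\sqrt{W_{jj}}\le2R_j\le4\sqrt d\,K\mu.$$

The proof of Theorem 2 provides $\hat Z=Z^\varphi\in\mathcal S$ with $\hat u_i=\varphi_iu_i$ and $\varphi_i\ge1/(1+\eta)$. Its entries $\hat W_{jj}$ obey the same bound. Thus, on every edge $(j,l)\in\mathcal A$,

$$\|\hat u_j-\hat u_l\|^2\le E_{jl}:=\hat W_{jj}-2\hat W_{jl}+\hat W_{ll}\le64dK^2\mu^2 .$$

Let $0\le t\le t_0:=1/(1+64dK^2\mu)$, and place each sensor $j$ at $p_j+t\hat u_j\in\mathbb R^d$. The squared length of $(j,l)$ changes by $t\hat D_{jl}-r$, where

$$0\le r:=tE_{jl}-t^2\|\hat u_j-\hat u_l\|^2\le64dK^2\mu^2t\le(1-t)\mu .$$

By (3), this change lies in $I_{jl}$. Hence $p_i+t\varphi_iu_i\in G_i$. Taking $t=t_0/((1+\eta)\varphi_i)$ completes the proof. ∎

In particular, the center of the smallest ball containing $\tilde F_i$ has worst-case error within the stated factor of the best that any centralized estimator can guarantee.

## 6 Limits of locality

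Our first example shows that the radius in Corollary 1(a) has the right order, including the logarithm. In both examples, halving all lengths gives our normalization and changes only absolute constants.

**Example 1.** Let $d=2$, $K\ge2$, $g=1-1/K$, and $0<\mu\le1/8$. Let $e_0,e_1,\dots$ alternate between the two coordinate unit vectors. Form the path with vertices $p_{j+1}=p_j+e_j$, $1\le j\le m$, where $p_{m+1}$ is an anchor. Join each sensor $j$ to two further anchors, at $p_j+e_{j-1}-ge_j$ and $p_j-e_{j-1}/2$. Choose the data so that every interval in (3) is $[-1/4,\mu]$. All margins then equal $\mu$.

Write $u_j=-a_je_j-c_je_{j-1}$, with $c_{m+1}=0$. For any block family, the upper bounds on the three kinds of edges imply

$$2(a_j-c_{j+1})\le\mu,\qquad2(c_j-ga_j)+W_{jj}\le\mu,\qquad-c_j+W_{jj}\le\mu .$$

The first two give $a_m\le\mu/2$ and $a_j\le ga_{j+1}+\mu$ for $j<m$. Hence $a_j\le K\mu$. It follows that $-\mu\le c_j\le K\mu$, $a_j\ge-3\mu$, and $W_{jj}\le(K+1)\mu$. Thus the relaxation is $4K$-stable, for every $m$.

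Now let $k\le m-2$, and displace sensors $1,\dots,k+1$ in the plane by

$$u_j=-\epsilon_j(e_j+g^2e_{j-1}),\qquad\epsilon_j=\frac{g^{3(k+1-j)}}{4K}.$$

Then $\|u_j\|^2\le2\epsilon_j^2$ and $\|u_{j+1}-u_j\|^2\le2\epsilon_{j+1}^2$. Within the $k$-hop subnetwork of sensor 1, the squared lengths of the three kinds of edges change by

$$-2g^2(1-g)\epsilon_{j+1}+\|u_{j+1}-u_j\|^2,\qquad-2g(1-g)\epsilon_j+\|u_j\|^2,\qquad-g^2\epsilon_j+\|u_j\|^2 .$$

Since $g\ge1/2$ and $\epsilon_j\le1/(4K)$, all three lie in $[-1/8,0]$. The displaced configuration therefore fits all data of this subnetwork, with margins at least $\mu$.

Sensor 1 has moved by at least $\epsilon_1\ge e^{-6k/K}/(4K)$, while $F_1[2]$ lies within distance $8K\mu$ of $p_1$. Hence no method that sees only this subnetwork can certify a region contained in $F_1[2]$ if

$$k<\frac K6\ln\frac1{32K^2\mu}.$$

For fixed $\eta$, small $\mu$, and $K\le\mu^{-1/3}$, both this bound and (9) are of order $K\log(1/\mu)$.

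The second example shows that the nonconvex problem is not local, even when it is itself stable.

**Example 2.** Place sensors at $(j,1)$, $1\le j\le m$, and join consecutive ones. Join sensor $j$ to anchors at $(j\pm\frac12,0)$, and join sensor $m$ also to an anchor at $(m,2)$. Let $\delta=0$, and let all tolerances equal a small $\mu$.

In the plane, its two anchors confine sensor $j$ to within $O(\mu)$ of $(j,1)$ or $(j,-1)$. The edges between sensors force a common sign, and the last anchor determines it. Thus every $G_j$ has radius $O(\mu)$, uniformly in $m$. Yet the mirror image in the horizontal axis fits all data within $m-2$ hops of sensor 1. So stability of the relaxation in Theorem 3 cannot be replaced by stability of the nonconvex problem.

## 7 Trace test with a local constant

Following [15], let the *analytic center* $Z^c$ minimize

$$-\sum_{B\in\mathcal B}\ln\det(Y-X^TX)_B$$

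over $\mathcal S$. The minimum is attained and finite, because $\mathcal S$ is compact and contains $(U,W)=(0,\epsilon I)$ for small $\epsilon>0$. Let $\nu_j$ be the number of blocks containing $j$. For ESDP, $\sum_j\nu_j=2|\mathcal A^s|+m$, which is the constant in (2).

The proof of (2) in [15] moves all of $Z^c$ toward the true solution. Lemma 3 lets us concentrate this move near one sensor.

**Theorem 4.** *Let $\kappa$ be an amplification bound for $\mathcal S$. For every sensor $i$,*

$$\|x_i^c-p_i\|^2\le\Big(\sum_{j=1}^m\nu_j\,e^{-\mathrm{dist}_\kappa(i,j)/3}\Big)\,\mathrm{tr}_i(Z^c).$$

*Proof.* Write $Z=Z^c$. Let $\psi_j=e^{-\mathrm{dist}_\kappa(i,j)/3}$, and let $\varphi_j=1/(1+t\psi_j)$ for $t>0$. Then $\varphi$ is slow on every edge of $\mathcal A^s$. Lemmas 2(a) and 3(b) give $Z^\varphi\in\mathcal S$.

Oppenheim's inequality [13, Section 7.8] states that $\det(P\circ Q)\ge(\prod_jP_{jj})\det Q$ for $P,Q\succeq0$. Together with (5), it gives

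$$\det T_B^\varphi\ge\Big(\prod_{j\in B}\varphi_j\Big)\det T_B\qquad\forall B\in\mathcal B.$$

For singletons, (5) gives more precisely

$$T^\varphi_{jj}=\varphi_j\big(\mathrm{tr}_j(Z)+(1-\varphi_j)\|u_j\|^2\big).$$

The optimality of $Z$ therefore implies

$$\sum_j\ln\left(1+(1-\varphi_j)\frac{\|u_j\|^2}{\mathrm{tr}_j(Z)}\right)\le\sum_j\nu_j\ln(1+t\psi_j).$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\sum_j\psi_j\frac{\|u_j\|^2}{\mathrm{tr}_j(Z)}\le\sum_j\nu_j\psi_j.$$

Keep only the term $j=i$ on the left. ∎

## 8 Random networks

A large random network of constant mean degree contains ambiguous sensors, so no useful uniform stability bound is available. Theorems 2 and 4 need less: it is enough that long paths contain many edges of bounded amplification.

Take a Poisson process of intensity $\lambda$ in $[0,N]^2$, and make each point an anchor independently with probability $\alpha$. Join points at distance at most $1/2$, unless both are anchors, and delete components without an anchor. The data may be chosen adversarially, subject to

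$$\sigma\|p_i-p_j\|^2\le\mu_{ij},\qquad\rho_{ij}\le\beta\sigma\le\tfrac14\qquad\forall(i,j)\in\mathcal A.\tag{11}$$

Here $\sigma>0$ is the noise level and $\beta$ is a constant. This covers bounded additive or multiplicative noise when the tolerances exceed the noise bounds by a fixed factor.

**Theorem 5.** *There is an absolute constant $\lambda_0$ such that, for any $\lambda\ge\lambda_0$, $\alpha\in(0,1)$, and $\beta\ge1$, there exist $c,C>0$ with the following property. Let $N>0$, $z\in[0,N]^2$, and $k\ge1$. With probability at least $1-Ce^{-ck}$, the following hold for both SDP and ESDP, all sensors $i$ with $\|p_i-z\|\le1$, all $\sigma$, and all data satisfying (11).*

**(a)** *If $e^{-ck}\le\sigma$, then $F_i^k\subseteq F_i[1+e^{-ck}/\sigma]$.*

**(b)** $\|x_i^c-p_i\|\le Ck^2\sqrt{\mathrm{tr}_i(Z^c)}$.

Thus a typical sensor needs only $O(\log(1/(\sigma\eta)))$ hops, and its trace constant depends on neither $N$ nor $\sigma$. A union bound gives

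$$\|x_i^c-p_i\|=O(\log^2N)\sqrt{\mathrm{tr}_i(Z^c)}$$

for all sensors, with probability tending to one. The corresponding factor from (2) is of order $N$.

The proof uses a standard renormalization argument from percolation [12], together with the following quantitative form of trilateration (see [10] for exact data).

**Lemma 4.** *Let $d=2$ and $Z\in\mathcal S$. Suppose sensor $j$ has three neighbors whose true positions span a triangle of area at least $a>0$. If each of these neighbors $l$ satisfies $\rho_{jl}\le\epsilon$ and $\|u_l\|+W_{ll}\le\epsilon$, then $\|u_j\|+W_{jj}\le C_a\epsilon$, where $C_a$ depends only on $a$.*

*Proof.* We have $|D_{jl}|\le2\epsilon$, $|A_{lj}|\le2\epsilon$, and $|W_{jl}|\le\sqrt{\epsilon W_{jj}}$. Hence

$$|2(p_j-p_l)^Tu_j+W_{jj}|\le4\epsilon+2\sqrt{\epsilon W_{jj}}$$

for each of the three neighbors. The matrix with rows $(2(p_j-p_l)^T,1)$ has bounded entries and determinant at least $8a$ in absolute value. So, for some $C'$ depending only on $a$,

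$$\|u_j\|+W_{jj}\le C'\big(\epsilon+\sqrt{\epsilon W_{jj}}\big)\le\big(C'+\tfrac12C'^2\big)\epsilon+\tfrac12W_{jj}.\qquad∎$$

*Proof of Theorem 5.* Constants may depend on $\lambda,\alpha,\beta$. By enlarging $C$, we may assume that $k$ exceeds any given constant. Let $\kappa$ be the smallest amplification bound for $\mathcal S$. We first prove that, for some $c_1>0$ and except with probability exponentially small in $k$,

$$\mathrm{dist}_\kappa(i,j)\ge c_1r\quad\text{whenever }\|p_i-z\|\le1\text{ and }j\text{ is }r\ge k\text{ hops from }i\text{ along }\mathcal A^s.\tag{12}$$

The exceptional event will depend only on the points and their marks.

*Good tiles.* Let $L$ be a large integer, chosen below, and suppose that $N\ge L$. Cut the domain into equal square *tiles* of side in $[L,2L)$. Cut each tile into $L\times L$ *plots*, and each plot into $10\times10$ *cells*. Points in the same cell, or in cells sharing a side, are within distance $1/2$. Call a plot *full* if each of its cells contains at least three points. Choose $\lambda_0$ so that a plot fails to be full with probability at most $1/16$.

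The *window* $Q^*$ of a tile $Q$ is the union of $Q$ and the tiles touching it. For each side of $Q$ not on the boundary of the domain, the tiles of $Q^*$ beyond that side form a rectangle, one tile thick and at most three long. A *wall* is a chain of full plots, consecutive ones sharing a side, that crosses such a rectangle lengthwise. It is *seeded* if one of its cells contains three anchors. Call $Q$ *good* if

- each of these rectangles contains a seeded wall; and
- $Q^*$ contains at most $n_0$ points, any three of which span a triangle of area at least $a$.

A rectangle without a wall is crossed transversally by a chain of non-full plots that touch at sides or corners. Such a chain has at least $L$ plots, so this has probability at most $3L\,8^L16^{-L}$. Given the unmarked points and a wall, that wall is unseeded with probability at most $(1-\alpha^3)^L$. Choose $L$ large, and then $n_0$ large and $a$ small. Since a window fits in a square of side $6L$, we can make the probability that a tile is bad at most $q:=2^{-144}$, uniformly in $N$.

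*Walls have bounded amplification.* In a seeded wall of a good tile, start at a cell with three anchors and proceed through adjacent cells. Each sensor encountered has three neighbors that are anchors or earlier sensors. At most $n_0$ applications of Lemma 4 give

$$\|u_j\|+W_{jj}\le K_0\sigma$$

throughout the wall, for all $Z\in\mathcal S$ and a constant $K_0$. The area condition keeps any two points of $Q^*$ at least $a/(5L)$ apart. By (11) and (6), every edge between sensors of the wall has $\kappa_{jl}\le\kappa_0$, for a constant $\kappa_0$.

*Paths must cross walls.* Consider a path in $\mathcal A^s$ from a vertex in a good tile $Q$ to a vertex outside $Q^*$. Its first vertex outside $Q^*$ lies beyond, say, the right side of $Q^*$. The preceding vertex is at distance less than $1/2$ from that side.

Join the centers of consecutive plots of the right-hand seeded wall, and extend this curve vertically to the top and bottom of $Q^*$. It stays at distance at least $1/2$ from the right side, so it separates $Q$ from that preceding vertex within $Q^*$. Some edge of the path with both ends in $Q^*$ therefore meets the curve. Both ends are within $1/2$ of the curve, so both lie in the wall.

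*Counting tiles.* Regard tiles as adjacent when they touch. At most $64^M$ connected sets of $M$ tiles contain a given tile, as one sees by walking around a spanning tree. If half the tiles of such a set are bad, then at least $M/18$ of its bad tiles have non-overlapping windows. By independence, this has probability at most $2^Mq^{M/18}$. Moreover,

$$64^M\,2^M\,q^{M/18}=2^{-M}.$$

Thus, except with probability exponentially small in $k$, every connected set of $M\ge k/(200L^2)$ tiles that meets the unit disk about $z$ has at least $M/2$ good tiles.

Take $i,j,r$ as in (12), and a path from $i$ to $j$ in $\mathcal A^s$ whose vertices occupy $M$ tiles. They occupy at most $100L^2M$ cells, and sensors in one cell are adjacent. Hence $r\le200L^2M$. For large $k$ we have $M\ge10$, so the path has a vertex outside the window of each tile it visits. Each good tile then contributes an edge of length at least $1/\kappa_0$, and an edge is counted at most nine times. The path has length at least $M/(18\kappa_0)$, which proves (12). If $N<L$, the same cell count bounds all finite hop distances by $200L^2$, and (12) is vacuous for large $k$.

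*Proof of (a).* The sensors of the $k$-hop subnetwork lie within distance $1+k/2$ of $z$. The expected number of pairs in this disk at distance less than $e^{-c_1k/12}$ is $O(k^2e^{-c_1k/6})$. If there is no such pair, (11) lets us take $\mu_*=\sigma e^{-c_1k/6}$ in Theorem 2. By (12),

$$\eta_k\le180k^2e^{-c_1k/6}/\sigma\le e^{-ck}/\sigma$$

for $c<c_1/6$ and large $k$.

*Proof of (b).* By the Poisson tail bound, except with probability $O(e^{-k})$, every unit lattice square contains at most $k+r$ points, where $r$ is its distance from $z$. The sum of $\nu_j$ over the sensors of that square is then $O((k+r)^2)$. If $r\ge k+1$, these sensors are at least $r$ hops from $i$, so (12) bounds their weights in Theorem 4 by $e^{-c_1r/3}$. Summing over the squares shows that the constant in Theorem 4 is $O(k^4)$. ∎

## 9 Extensions and open questions

The identities (4) use only that each measurement is a quadratic function of two unknown vectors. The method may therefore be useful for semidefinite relaxations of other estimation problems on networks.

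The constants in Theorem 5 are large, and we have made no numerical experiments. Does the theorem hold at the densities simulated in [15], or at every density? Can Theorem 3 be extended to networks containing small clusters of ambiguous sensors? Is there an analogue of Theorem 1 for unbounded noise, where a few tolerances are violated?

Our bounds count rounds of communication and allow a sensor to forward all the data it has received. Can the same number of rounds be achieved with messages of bounded size, for instance by a variant of the coordinate descent method of [15]?
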